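# Near-Optimal Data Aggregation in Sensor Networks Takes $\tilde\Theta(n^{3/2})$ Parent Changes in the Worst Case

Claude

*Autonomous unpublished manuscript*

A sensor network that gathers data with in-network aggregation attains its maximum lifetime by rotating through many aggregation trees. The links of these trees can be chosen everywhere sparse, but the sensors must also know when to use each link. We determine, up to polylogarithmic factors, the worst-case size of this timetable for near-optimal lifetime.

For every $n$-node network with optimal fractional lifetime $T^*$ and every $0<\varepsilon<1$, we show that there exists an everywhere sparse integral schedule of at least $(1-\varepsilon)T^*-n$ rounds that switches each link on only $O(\sqrt n\,\log^{11}n/\varepsilon^6)$ times. Conversely, there are (non-geometric) networks in which any fixed fraction of $T^*$ requires $\Omega(n^{3/2})$ parent changes. If each sensor computes its parent from its own memory and the round number, the worst case also requires $\Omega(\sqrt n)$ bits per sensor on average, under any encoding.

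The upper bound follows from a new form of Edmonds' branching theorem. Every capacitated digraph with $m$ edges has a $(1-\varepsilon)$-optimal fractional packing of arborescences that can be listed so that each edge enters the list $\tilde O(\sqrt m)$ times, and all edges together enter it $\tilde O(n\sqrt m)$ times. For fixed $\varepsilon$, both bounds are optimal up to polylogarithmic factors.

Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; G.2.2 [**Discrete Mathematics**]: Graph Theory.

General Terms: Algorithms, Theory.

Additional Key Words and Phrases: arborescence packing, in-network aggregation, lifetime maximization, reconfiguration, sensor state.

## 1. INTRODUCTION

In each round of data gathering with in-network aggregation, every sensor combines its reading with the packets of its children and sends one packet to its parent. The parents form an *aggregation tree* rooted at the base station. A fixed tree may exhaust a few sensors long before the others, so the tree has to change over time. The MAXIMUM LIFETIME DATA AGGREGATION (MLDA) problem asks for the longest sequence of trees that the batteries can support [Kalpakis et al. 2003]. Approximation algorithms for it and its variants appear in [Stanford and Tongngam 2009; Nutov and Segal 2012].

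Sensors have little memory, and changing a parent requires coordination. With the overhead of maintaining state in mind, Kalpakis [2010] proved that MLDA has *everywhere sparse* optimal fractional solutions, with at most $4|X|$ links inside any set $X$ of nodes. This bounds the number of links that must be remembered. It does not bound the timetable that says which link to use in which round. An optimal fractional solution needs fewer than $n$ trees [Kalpakis and Tang 2009], which gives $O(n^2)$ parent changes. We know of no better bound, even when a small fraction of the lifetime may be lost.

The same question can be asked of Edmonds' theorem, which turns link capacities into trees. Gabow and Manu [1998] decompose a capacitated digraph with $m$ edges into $O(m)$ arborescences, so listing them takes $O(nm)$ changes. Recent fast packing algorithms [Jiang et al. 2025; arXiv:2612.22926] are stated for uncapacitated graphs and address running time. The closest earlier result is for undirected spanning trees. Van den Heuvel and Thomassé [2012] show that a fractional packing of matroid bases can be arranged on a circle so that each element occupies a single arc. As we shall see, nothing like this holds for aggregation trees, yet the bound $O(nm)$ is also far from the truth.

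Our results are the following. Throughout, $\tilde O$ hides powers of $\log n$ and $1/\varepsilon$.

—If link capacities support lifetime $T$, then they support a fractional schedule of length $(1-\varepsilon)T$ that activates each link $\tilde O(\sqrt m)$ times, with $\tilde O(n\sqrt m)$ activations in total (Theorem 6.1). For dense digraphs the total is nearly linear in the size of the graph.

—Every MLDA instance has an everywhere sparse integral schedule of at least $(1-\varepsilon)T^*-n$ rounds that uses fewer than $n$ trees and activates each link $\tilde O(\sqrt n)$ times (Theorem 6.2).

—There are everywhere sparse networks with equal batteries in which any fixed fraction of $T^*$ requires $\Omega(n^{3/2})$ parent changes (Theorem 7.1).

—Compression does not help. When parents are computed from local memory and the round number, $\Omega(n^{3/2})$ bits in total are needed in the worst case (Theorem 7.2).

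The upper bounds hold for arbitrary topologies, energy costs and batteries. They are asymptotic existence results. We do not analyze running time or optimize the logarithmic factors.

The proof draws on several known ideas. These are laminar duals for supermodular covering [Frank 1979], heavy children [Sleator and Tarjan 1983], splitting off as a route to arborescences [Bhalgat et al. 2008], small node sets that intercept long paths [Ullman and Yannakakis 1991], and packing from oracles of bounded width [Plotkin et al. 1995]. Lemma 4.2 is close in spirit to the low-congestion routing of Jiang et al. [2025], who use expander hierarchies. The square root is reminiscent of the spanning paths of low crossing number of Chazelle and Welzl [1989], although we do not use their theorem.

Section 2 contains preliminaries. Section 3 solves the problem for paths in an acyclic flow. Section 4 constructs a hierarchy of clusters, and section 5 uses it to assemble paths into aggregation trees. Sections 6 and 7 give the upper and lower bounds, and section 8 concludes.

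## 2. PRELIMINARIES

### 2.1 Common definitions and notations

The network is a simple digraph $G=(V,E)$ with $n\ge3$ nodes and $m$ edges, also called *links*. The base station is $b$, and $N=V-\{b\}$ is the set of sensors. Let $L=\lceil\log_2 n\rceil$. We write $\delta^{\mathrm o}(S)$ for the edges leaving $S$, and $\delta(X,Y)$ for the edges from $X$ to $Y$. For a vector $\mathbf x$ and an edge set $E'$, let $x(E')=\sum_{e\in E'}x_e$. All input data are rational and non-negative.

Capacities $\mathbf x$ are *$T$-connected* if $x(\delta^{\mathrm o}(S))\ge T$ for every non-empty node set $S$ that avoids the root. The root is $b$ unless stated otherwise. A flow is *acyclic* if its support has no directed cycle. A set family is *laminar* if any two members are disjoint or nested. The *children* of a member are its maximal proper subsets in the family.

### 2.2 Schedules and the MLDA problem

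An *aggregation tree* consists of one outgoing link for each sensor and has no cycle. A *schedule* is a finite sequence $(A_1,t_1),\dots,(A_q,t_q)$ of aggregation trees with positive durations. Its *length* is $\sum_i t_i$, and the *load* of a link $e$ is $\sum_{i:e\in A_i}t_i$. It is *integral* if all durations are integers.

Link $e$ is *activated* at step $i$ if $e\in A_i-A_{i-1}$, where $A_0=\emptyset$. Apart from the first $n-1$, activations are the same as parent changes.

In an MLDA instance, sending a packet on link $uv$ costs $u$ energy $\tau_{uv}$ and costs $v$ energy $r_v$. A schedule is *feasible* if no sensor spends more than its battery holds. Let $T^*$ be the maximum length of a feasible schedule. We assume $0<T^*<\infty$.

### 2.3 Known results

**(E)** [Edmonds 1973] Rational $1$-connected capacities dominate a rational convex combination of arborescences directed towards the root. In particular, they can be *trimmed*: decreased so that they remain $1$-connected, every non-root node has outgoing capacity exactly $1$, and the root has none.

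**(M)** [Mader 1982] Let $v$ be a node of a directed multigraph with equal in-degree and out-degree. Suppose that every ordered pair of other nodes is joined by $k$ edge-disjoint paths. Then the edges at $v$ can be paired as $(uv,vw)$, and each pair replaced by an edge $uw$, so that the resulting digraph on the other nodes is $k$-edge-connected.

**(K)** [Kalpakis 2010, Theorem 7.2] Every MLDA instance has $T^*$-connected capacities $\mathbf c$ whose full use respects all batteries, and whose support has at most $4|X|$ links inside every $X\subseteq V$. They come from a basic solution of a linear program, and so are rational.

**(C)** (Chernoff bounds) Let $Z$ be a sum of independent variables in $[0,a]$, and let $0<\eta\le1$. If $\mathbb EZ\le\mu$, then $\Pr[Z\ge(1+\eta)\mu]\le e^{-\eta^2\mu/(3a)}$. If $\mathbb EZ=\mu$, then $\Pr[Z\le(1-\eta)\mu]\le e^{-\eta^2\mu/(2a)}$.

## 3. ACYCLIC FLOWS HAVE SLOWLY CHANGING PATH DECOMPOSITIONS

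A *strip* of length $\ell$ is a right-continuous step function from $[0,\ell)$ to the paths of a digraph. Its discontinuities are *jumps*. A jump *toggles* a node or edge that lies on exactly one of the two paths involved. The first and last values of a strip are its *end paths*.

LEMMA 3.1. *Let $H$ be an acyclic directed multigraph with $M\ge2$ edges. Its nodes are sources with no entering edges, a sink $t$ with no leaving edges, and $\nu$ inner nodes. Let $\varphi>0$ be a flow in which each source emits one unit and each inner node $v$ has throughput $\varphi(v)\le F$, where $F\ge1$. Then there are random strips of length $1$, one strip of $s$–$t$ paths for each source $s$, such that:*

*(a) always, each edge $e$ is used for total time at most $2\varphi_e$, and there are at most $2M$ jumps;*

*(b) each inner node and each edge is toggled $O(F\sqrt M\log M)$ times in expectation;*

*(c) all edges together are toggled $O((M+\nu F\sqrt M)\log M)$ times in expectation.*

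PROOF. Subdivide each edge by a new inner node, its *midpoint*. An edge is toggled exactly when its midpoint is. The graph now has $2M$ edges, and throughputs are still at most $F$.

*Step 1: checkpoints.* The *forward walk* leaves an inner node $v$ along edge $e$ with probability $\varphi_e/\varphi(v)$. The *backward walk* uses entering edges in the same way.

Given weights $p\ge0$ on the inner nodes and $\beta>0$, there is a set $C$ of at most $2\sum_vp(v)/\beta$ inner nodes such that, for each of the two walks and each inner node $w\notin C$,

$$\sum_v p(v)\,\Pr[\text{the walk from }v\text{ visits }w\text{ before visiting }C]\le\beta. \tag{1}$$

A walk is considered to visit its starting node. To find $C$, push the weights forward in topological order according to the forward walk. Whenever the weight at a node exceeds $\beta$, put that node in $C$ and discard the weight. Then do the same backwards with the original weights, and take the union of the two sets.

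Let $C_1$ be this set when $p(v)$ is the degree of $v$ and $\beta=\sqrt M$. Then $|C_1|\le8\sqrt M$. For $i\ge1$, let $C_{i+1}$ be this set when $p$ is the indicator of $C_i$ and $\beta=4$. Then $|C_{i+1}|\le|C_i|/2$.

Let $K_0$ be the set of all inner nodes, and let $K_i=\bigcup_{j\ge i}C_j$ for $i\ge1$. These sets decrease, $\sum_{i\ge1}|K_i|=O(\sqrt M)$, and $K_q=\emptyset$ for some $q=O(\log M)$.

*Step 2: construction.* At stage $i$ we have a collection of strips that uses each edge $e$ for total time exactly $\varphi_e$. No path of these strips has an interior node in $K_i$. All paths of a strip end at a common *head* in $K_i\cup\{t\}$. Each strip is either *regular* or *waste*. The paths of a regular strip start at a common *tail*, which is a source or lies in $K_i$. The paths of a waste strip start at sources.

It follows that the strips with head $v\in K_i$ have total length $\varphi(v)$, as do those with tail $v$. At stage $0$ each edge $e$ forms a constant regular strip of length $\varphi_e$. Three operations lead from stage $i$ to stage $i+1$.

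—*Splice.* For each $v\in K_i-K_{i+1}$, lay the strips with head $v$ end to end around a circle of length $\varphi(v)$. Lay those with tail $v$ around a second such circle. Identify the two circles by a uniformly random rotation, independently for different $v$.

Each point of each strip now extends uniquely, forwards and backwards, to a maximal sequence of identified points, called a *trajectory*. Call a trajectory *singular* if it contains the point $0$ of some strip. Cut the strips in which trajectories begin at the starting points of the singular trajectories. On each resulting half-open interval, the trajectories traverse the same strips at constant offsets. Joining their paths gives a new strip, which is waste if the first of those strips is.

—*Retire.* If the regular strips from a source $s$ to $t$ have total length at least $1/2$, declare all other regular strips with tail $s$ to be waste.

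—*Merge.* Concatenate in time all regular strips with the same tail and head. Do the same for all waste strips with the same head.

After splicing, the first path of each new strip extends the first path of an old strip, and different new strips correspond to different old strips. Taking left limits, the same holds for last paths. In particular, splicing does not increase the number of strips.

A jump of a spliced regular strip consists of simultaneous jumps of old regular strips, and toggles only nodes that they toggle. Each old jump is used at most once. So all jumps and toggles in regular strips can be charged to concatenations of regular strips.

For $i\ge1$, a source that is still the tail of a regular strip into $K_i$ sends more than $1/2$ into $K_i$. There are at most $2F|K_i|$ such sources. Hence, at stage $i\ge1$,

$$\text{each }v\in K_i\text{ is the head of at most }3F|K_i|\text{ strips, and the tail of at most }|K_i|. \tag{2}$$

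At stage $q$ each source has one regular strip to $t$, of length between $1/2$ and $1$. Stretch these strips to length $1$ and discard the waste. Each concatenation reduces the number of strips, so there are at most $2M$ concatenations. This proves (a).

*Step 3: the law of an extension.* Let $Q$ be a path each of whose ends is a source, the sink, or a node of $K_i$. Cut it at its interior nodes $v_1,\dots,v_{r-1}$ in $K_i$ into paths $Q_1,\dots,Q_r$. Let $\ell_i(Q_j)$ be the total time for which the stage-$i$ strips take the value $Q_j$, and set

$$\pi_i(Q)=\prod_{j=1}^r\ell_i(Q_j)\Big/\prod_{j=1}^{r-1}\varphi(v_j).$$

We claim that $\mathbb E[\pi_{i+1}(Q)\mid\text{stage }i]=\pi_i(Q)$ whenever $\pi_{i+1}(Q)$ is defined. If $Q$ has no interior node in $K_{i+1}$, this holds because a trajectory continues at each $v_j$ from an independent uniform point of the outgoing circle. In general, the pieces of $Q$ between nodes of $K_{i+1}$ have disjoint interiors. Their times $\ell_{i+1}$ depend on disjoint sets of rotations, so they are conditionally independent, and the claim follows.

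Thus $\mathbb E\pi_i(Q)=\pi_0(Q)$. Given stage $i$, consider an end path of a strip with head $v\in K_i-K_{i+1}$. Let $Q$ be a path from $v$ that stops at its first node in $K_{i+1}\cup\{t\}$. Splicing extends the end path forwards by $Q$ with probability $\pi_i(Q)/\varphi(v)$. This quantity does not depend on which strip with head $v$ we took, and its mean is the probability that the forward walk from $v$ traces $Q$. Backward extensions are symmetric.

*Step 4: counting toggles.* Let $X_i(w)$ be the number of end paths that have $w$ as an interior node just after the splicing that produces stage $i$, with $X_0(w)=0$. Merging does not increase this number. A new occurrence arises only when an extension from a node of $K_i-K_{i+1}$ visits $w$ before $K_{i+1}\supseteq C_{i+1}$.

Each strip has two end paths, and each is extended in at most two directions. By Step 3 and (1), $\mathbb EX_1(w)\le4\sqrt M$. For $i\ge1$ we have $K_i-K_{i+1}\subseteq C_i$, and the bound (2) is deterministic. So Step 3 and (1) give

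$$\mathbb EX_{i+1}(w)\le\mathbb EX_i(w)+4\cdot3F|K_i|\cdot4.$$

Therefore $\mathbb EX_i(w)=O(F\sqrt M)$ for all $i$.

A concatenation of regular strips toggles only interior nodes of the two end paths that it joins. Hence $w$ is toggled at most $\sum_iX_i(w)$ times, which proves (b). The interior of a path contains at most one more midpoint than it contains original nodes, and each stage has at most $4M$ end paths. This proves (c). ■

## 4. A HIERARCHY OF CLUSTERS

Two paths through a common node can be spliced, but mixing two aggregation trees may create a cycle. We will therefore represent a tree by paths that can vary independently of one another. This section builds the structure in which those paths live.

In sections 4 and 5, $\mathbf x$ denotes trimmed $1$-connected capacities, and links with $x_e=0$ are deleted. We fix a rational $0<\eta\le1/4$, set $\gamma=\eta/L$, and fix arbitrary link prices $\boldsymbol\lambda\ge\mathbf 0$.

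### 4.1 Clusters and hubs

LEMMA 4.1. *There are rational capacities $\mathbf z\le(2/\eta)\mathbf x$ and a laminar family $\mathcal L$ that contains $V$ and all singletons, as follows. Each non-singleton $S\in\mathcal L$ has a distinguished* hub child, *the hub child of $V$ is $\{b\}$, and:*

*(i) an aggregation tree in the support of $\mathbf z$ that leaves each $S\in\mathcal L$ with $S\subseteq N$ exactly once has price at most $\boldsymbol\lambda\cdot\mathbf x/(1-\eta)$;*

*(ii) if $S\in\mathcal L-\{V\}$ is not a singleton and $\emptyset\ne X\subseteq S$, then $z(\delta^{\mathrm o}(X))\ge z(\delta^{\mathrm o}(S))\ge1$;*

*(iii) if $X$ is a non-empty union of non-hub children of $S\in\mathcal L$, then $z(\delta(X,S-X))\ge\gamma/2$;*

*(iv) if $S\ne V$, every non-hub child of $S$ has at most $|S|/2$ nodes.*

PROOF. We give smaller sets slightly larger demands. For $\emptyset\ne S\subseteq N$, let

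$$f(S)=1+\gamma\sum_{j=|S|+1}^n\frac1j\in[1,1+\eta].$$

This is a convex function of $|S|$, so it is supermodular on intersecting sets. Let $\mathbf z$ be an optimal basic solution to

$$\min\{\boldsymbol\lambda\cdot\mathbf z\ :\ z(\delta^{\mathrm o}(S))\ge f(S)\ \ \forall\,\emptyset\ne S\subseteq N,\quad \mathbf 0\le\mathbf z\le(2/\eta)\mathbf x\}.$$

The program is feasible, as $(1+\eta)\mathbf x$ shows. Its dual maximizes $\sum_Sf(S)y_S-(2/\eta)\,\boldsymbol\mu\cdot\mathbf x$ over $\mathbf y,\boldsymbol\mu\ge\mathbf 0$, subject to

$$\sum_{S:\,e\in\delta^{\mathrm o}(S)}y_S\le\lambda_e+\mu_e\qquad\forall e\in E. \tag{3}$$

Consider any optimal dual solution, and let $Y=\sum_Sy_S$. Its value is non-negative and $f\le2$, so $\boldsymbol\mu\cdot\mathbf x\le\eta Y$. Multiplying (3) by $x_e$ and summing gives $Y\le\boldsymbol\lambda\cdot\mathbf x+\boldsymbol\mu\cdot\mathbf x$. Hence

$$Y\le\boldsymbol\lambda\cdot\mathbf x/(1-\eta). \tag{4}$$

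In particular, the optimal dual solutions form a compact set. Choose one that maximizes $\sum_Sy_S|S|^2$. Its support is laminar. Otherwise we could shift weight from two intersecting, non-nested sets to their union and intersection, which preserves feasibility and optimality and increases this sum.

Let $\mathcal L$ be this support together with $V$ and all singletons. By complementary slackness, (3) is tight whenever $z_e>0$. A tree as in (i) therefore has price at most $Y$, and (4) gives (i). Also $z(\delta^{\mathrm o}(S))=f(S)$ for every non-singleton $S\in\mathcal L-\{V\}$. Since $f$ decreases with size, (ii) follows.

For $S=V$, property (iii) holds because $f\ge1$. Now let $S\ne V$ be a non-singleton. If some child has more than $|S|/2$ nodes, make it the hub child. Any $X$ as in (iii) then has $|X|<|S|/2$, and so

$$z(\delta(X,S-X))\ge f(X)-f(S)\ge\gamma/2.$$

Otherwise every choice of hub child satisfies (iv). Suppose that none satisfies (iii). Then each child lies in a proper subset $U$ of $S$ with $z(\delta(S-U,U))<1/2$. Take a minimal cover $U_1,\dots,U_p$ of $S$ by such sets, so that $p\ge2$.

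The sets $Z_i=U_i-\bigcup_{j\ne i}U_j$ are non-empty and disjoint. Each link from $Z_i$ to $S-Z_i$ enters some $U_j$. Using (ii),

$$\frac p2>\sum_jz(\delta(S-U_j,U_j))\ge\sum_iz(\delta^{\mathrm o}(Z_i))-z(\delta^{\mathrm o}(S))\ge p-1.$$

This contradicts $p\ge2$. ■

### 4.2 Ordering the children of a cluster

The next lemma will be applied to a cluster whose children have been contracted.

LEMMA 4.2. *Consider a directed multigraph with root $r$, at most $n$ nodes, and rational $1$-connected capacities $\mathbf c$. Its non-root nodes can be partitioned into groups $W_1,\dots,W_q$, with $q=O(L^2)$, as follows. For each $j$ there is an acyclic flow $\mathbf d_j\le O(1)\,\mathbf c$ that has net outflow $1$ at each node of $W_j$, is conserved at the nodes of earlier groups, and never leaves $r$ or a node of a later group.*

PROOF. We remove the groups one at a time. On the remaining nodes we maintain a loopless auxiliary graph with rational $1$-connected capacities. Each auxiliary edge is realized by a flow between its ends in the original graph, of value equal to its capacity. These flows sum to at most $\alpha\mathbf c$. Initially $\alpha=1$.

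Suppose that $k$ non-root nodes remain. Trim the auxiliary capacities, so that these nodes have total incoming capacity at most $k$. There are two kinds of step.

—If at least $k/2$ of them have incoming capacity at most $1+1/L$, call those nodes *eligible*.

—Otherwise, call a node eligible if its incoming capacity is below $1$. The total excess over $1$ is more than $k/(2L)$, and hence so is the total deficit. Thus more than $k/(2L)$ nodes are eligible.

Sample each eligible node independently with probability $1/2$. Let $W$ consist of the sampled nodes that send less than $3/4$ to sampled nodes. By Markov's inequality, each eligible node lies in $W$ with probability at least $1/6$. Fix an outcome in which $W$ contains at least a sixth of the eligible nodes, and let $W$ be the next group.

Each node of $W$ sends at least $1/4$ to nodes outside $W$. Scaling these edges by at most $4$ routes one unit from each node of $W$ to the other remaining nodes, within $4\alpha\mathbf c$. Stop each flow path at the first remaining node outside $W$, and cancel cycles. This gives $\mathbf d_j$.

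In a step of the first kind, multiply both $\alpha$ and the capacities leaving $W$ by $1+4/L$. In either kind of step, each node of $W$ now has at least as much outgoing as incoming capacity.

We remove the nodes $v\in W$ in turn. Multiply the capacities by a common denominator $\Delta$ and regard them as edge multiplicities. Add $\Delta$ edges from $r$ to every other node except $v$, and enough edges from $r$ to $v$ to balance $v$. Apply (M), delete all loops and all edges leaving $r$, and divide by $\Delta$.

The result is $1$-connected, and each new edge is realized by the two edges that it replaces. Outgoing minus incoming capacity does not decrease at any other non-root node, so we can continue until $W$ is gone.

A step of the first kind removes at least $k/12$ nodes, so there are $O(L)$ such steps and $\alpha=O(1)$ throughout. Every step removes at least $k/(12L)$ nodes, so $q=O(L^2)$. ■

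## 5. FROM PATHS TO AGGREGATION TREES

### 5.1 Routes

Fix $\mathbf z$ and $\mathcal L$ from Lemma 4.1, and call the members of $\mathcal L$ *clusters*. The *hub* $h(S)$ of a cluster is the node reached by repeatedly passing to the hub child.

The *domain* $D(v)$ of a sensor $v$ is the largest cluster with hub $v$. It is a non-hub child of a cluster, which we denote by $P(v)$. Note that $u\in D(v)$ implies $D(u)\subseteq D(v)$. The *depth* of a sensor is the number of domains that contain it. By Lemma 4.1(iv), every depth is at most $L+1$, and so

$$\sum_{v\in N}|D(v)|\le n(L+1). \tag{5}$$

For a non-singleton cluster $S$, let $G_S$ be the multigraph whose nodes are the children of $S$ and whose edges are the links between different children. We fix two kinds of flow.

—If $S\ne V$, add to $G_S$ a node representing $V-S$, together with the links of $\delta^{\mathrm o}(S)$. By Lemma 4.1(ii) and the max-flow min-cut theorem, there is an acyclic flow $\mathbf g_S\le\mathbf z$ from the hub child to the new node that saturates every link of $\delta^{\mathrm o}(S)$.

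—By Lemma 4.1(iii), Lemma 4.2 applies to $G_S$ with capacities $(2/\gamma)\mathbf z$ and the hub child as root. It partitions the non-hub children into groups and gives flows $\mathbf d_{S,j}\le\kappa\mathbf z$, where $\kappa=O(L/\eta)$.

An *exit route* of a cluster $S\subseteq N$ is a sequence of links, defined recursively. For $S=\{v\}$, it is one link leaving $v$. Otherwise, take a path in the support of $\mathbf g_S$ from the hub child to the outside. Suppose that it passes through children $C_0,\dots,C_k$ and leaves $C_i$ by link $a_i$. The exit route is a concatenation of exit routes of $C_0,\dots,C_k$ that end with $a_0,\dots,a_k$, respectively.

Now let $v$ be a sensor with $P(v)=S$ and with $D(v)$ in group $j$. Take a path in the support of $\mathbf d_{S,j}$ from $D(v)$ to the hub child or to a child in a later group. A *route* of $v$ is obtained from this path in the same way, by concatenating exit routes of all its children except the last.

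A route *visits* the tails of its links. It need not be a path of $G$, because after entering a child it resumes at that child's hub. The underlying paths are simple, and they never enter a hub child except as the last step of the route. By induction, we obtain the following property.

**(R)** If a route visits $v$, then for each cluster $S$ with hub $v$, the links of the route with tails in $S$ form an exit route of $S$.

### 5.2 Assembling a tree

Rank the sensors that share a cluster $P(v)$ in a fixed linear order, with later groups ranked higher. Suppose that each sensor $v$ is given an arbitrary route $R_v$. In order of increasing depth, we assign to each sensor $v$ an *owner* $o(v)$. Let $S=P(v)$ and $u=h(S)$.

—If $u\ne b$ and $R_{o(u)}$ visits $v$, then $o(v)=o(u)$.

—Otherwise, $o(v)$ is the highest-ranked sensor $v'$ with $P(v')=S$ whose route visits $v$. The sensor $v$ itself qualifies.

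Sensor $v$ *selects* the link of $R_{o(v)}$ with tail $v$.

LEMMA 5.1. *The selected links form an aggregation tree that leaves each cluster $S\subseteq N$ exactly once. Moreover, $o(v)$ depends only on which of the routes visit each sensor $w$ with $v\in D(w)$.*

PROOF. The second statement follows by induction on depth, since $D(v)\subset D(u)$ when $u\ne b$.

For the first, we prove the following by induction on $|S|$. If $S\subseteq N$, exactly one selected link leaves $S$, it is the last link of the exit route of $S$ in $R_{o(h(S))}$, and every sensor of $S$ reaches it along selected links. If $S=V$, every sensor reaches $b$. The claim is clear for singletons. For a larger $S$, the induction hypothesis lets us treat each child other than $\{b\}$ as a single node with one selected outgoing link.

If $S\ne V$, let $u=h(S)$. By (R), $R_{o(u)}$ contains an exit route of $S$. Call its children $C_0,\dots,C_k$ the *spine*. Their hubs all have owner $o(u)$, so their selected links run along the spine and then leave $S$. If $S=V$, let the spine be the child $\{b\}$.

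Let $C$ be a child off the spine. The owner of $h(C)$ is a sensor $v'$ with $P(v')=S$. So the selected link of $C$ leads to the next child $C'$ on $R_{v'}$, and it stays inside $S$.

Suppose that $C'$ is also off the spine. If $R_{v'}$ continues through $C'$, then the owner of $h(C')$ ranks at least as high as $v'$. If $R_{v'}$ ends at $C'$, then $C'$ is in a later group than $D(v')$. In that case $h(C')$, and hence its owner, ranks strictly higher than $v'$.

Thus the rank of the owner never decreases as we follow selected links off the spine. While it stays the same, we advance along one simple path. So we eventually reach the spine. ■

### 5.3 A cheap schedule with polylogarithmic overload

LEMMA 5.2. *There are $\rho=O(L^4/\eta^2)$ and $B=O(\sqrt m\,L^6/\eta^2)$, both independent of $\boldsymbol\lambda$, and a random schedule of length $1$, such that:*

*(a) each of its trees has price at most $\boldsymbol\lambda\cdot\mathbf x/(1-\eta)$;*

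*(b) it always has $O(mL^3)$ steps, and its loads are always at most $\rho\mathbf x$;*

*(c) in expectation, each link is activated at most $B$ times, and all links together at most $nB$ times.*

PROOF. Partition the sensors into $O(L^3)$ *classes* according to their depth and the index $j$ of the group containing their domain. We apply Lemma 3.1 to each class.

*The graph of a class.* Take the links that occur in routes of sensors of the class. Redirect a link to a new sink $t$ if it ends a route. Otherwise, if it is an edge of $G_S$, redirect it to the hub of the child of $S$ that it enters. For each sensor $v$ of the class, add a source with one edge to $v$. Call the resulting graph $H$.

Since all sensors of the class have the same depth, the class uses each $G_S$ through only one flow. This is $\mathbf d_{S,j}$ if $S=P(v)$ for some $v$ in the class, and $\mathbf g_S$ otherwise. So the redirection is well defined. Also $H$ is acyclic. Indeed, if $S$ were the smallest cluster containing a cycle of $H$, the edges of that cycle in $G_S$ would form a closed walk in the support of an acyclic flow.

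Let $C$ be a cluster contained in a non-hub child of some such $P(v)$. By induction on $|C|$, a path of $H$ from $h(C)$, up to the first link that leaves $C$, is an exit route of $C$. Hence every path of $H$ from the source of $v$ to $t$ is a route of $v$.

*The flow of a class.* Fix path decompositions of all the flows $\mathbf d_{S,j}$ and $\mathbf g_C$. For each $v$ in the class, draw a random route as follows. First choose a path of $\mathbf d_{P(v),j}$ that starts at $D(v)$, with probability equal to its weight. Then, whenever an exit route of a non-singleton $C$ ending with link $a$ is needed, choose a path of $\mathbf g_C$ that ends with $a$, with probability equal to its weight divided by $z_a$. These probabilities sum to $1$ because $\mathbf g_C$ saturates $a$.

Let $\varphi_e$ be the expected number of these routes that contain $e$. Together with one unit on each source edge, $\varphi$ is a flow in $H$. We claim that $\varphi_e\le\kappa z_e$ for every link $e$. This holds on $G_{P(v)}$, where $\varphi=\mathbf d_{P(v),j}$. If it holds for all links leaving a cluster $C$ as above, then each path of $\mathbf g_C$ is chosen at most $\kappa$ times its weight in expectation. So it holds on $G_C$, and the claim follows by downward induction.

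Therefore $\varphi_e\le Fx_e$, where $F=2\kappa/\eta=O(L/\eta^2)$. Since $\mathbf x$ is trimmed, all throughputs are at most $F$.

*The schedule.* Apply Lemma 3.1 to the support of $\varphi$, which has $O(m)$ edges and fewer than $n$ inner nodes. Doing this for all classes gives each sensor a route at every time in $[0,1)$. At each time, use the tree of Lemma 5.1.

Property (a) follows from Lemmas 5.1 and 4.1(i). Every selected link lies on a current route, so Lemma 3.1(a), summed over the classes, gives (b).

Suppose that a link $e$ with tail $v$ is activated at a positive time. If $o(v)$ changes at that time, then by Lemma 5.1 some sensor $w$ with $v\in D(w)$ is toggled. If $o(v)$ does not change, then $e$ itself is toggled. There are at most $L+1$ such sensors $w$. By Lemma 3.1(b), the expected number of activations of $e$ is

$$O(L^3\cdot L\cdot F\sqrt m\,L)=O(\sqrt m\,L^6/\eta^2).$$

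For the total, a toggle of a sensor $w$ accounts for at most $|D(w)|$ activations, and a toggle of a link for at most one. By (5) and Lemma 3.1(b) and (c), the expected total is

$$O\big(L^3\,[\,nL\cdot F\sqrt m\,L+(m+nF\sqrt m)L\,]\big).$$

Since $m\le n\sqrt m$, this is $O(n\sqrt m\,L^6/\eta^2)$. ■

## 6. ALMOST OPTIMAL SCHEDULES WITH FEW ACTIVATIONS

Lemma 5.2 may overload a link by the factor $\rho$, but its price is nearly right for every price vector. This lets us remove the overload by sampling. By sampling short pieces of schedules, we also turn the expected activation bounds into bounds that hold for all links at once.

THEOREM 6.1. *Let $\mathbf c$ be rational $T$-connected capacities on a simple digraph with $n$ nodes and $m$ edges, where $T>0$, and let $0<\varepsilon<1$. There is a schedule of length at least $(1-\varepsilon)T$, with loads at most $\mathbf c$, in which each edge is activated*

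$$O(\sqrt m\,\log^{11}n/\varepsilon^6)$$

*times, and all edges together are activated $O(n\sqrt m\,\log^{11}n/\varepsilon^6)$ times.*

PROOF. We may take $T$ to be the capacity of a minimum cut, which is rational. Obtain $\mathbf x$ by trimming $\mathbf c/T$, delete the links with $x_e=0$, and choose a rational $\eta\in[\varepsilon/5,\varepsilon/4]$.

Let $\mathcal U$ be the set of expected load vectors of random schedules of length $1$ that satisfy Lemma 5.2(b) and (c). Mixing distributions shows that $\mathcal U$ is convex. We claim that it contains a vector $\mathbf u\le(1+2\eta)\mathbf x$.

If not, a separating hyperplane gives a non-zero $\boldsymbol\lambda\ge\mathbf 0$ with $\boldsymbol\lambda\cdot\mathbf u\ge(1+2\eta)\,\boldsymbol\lambda\cdot\mathbf x>0$ for all $\mathbf u\in\mathcal U$. This contradicts Lemma 5.2(a), since $1/(1-\eta)<1+2\eta$. Fix a random schedule whose expected load vector is such a $\mathbf u$.

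Let $p=\lceil\sqrt m\,\rceil$. To draw a *piece*, draw this schedule, cut it into $p$ consecutive parts of $O(\sqrt m\,L^3)$ steps each, and pick one part uniformly. Some parts may be empty. By enlarging constants, assume that $\rho\ge1$, that $B\ge p$, and that no piece has more than $B$ steps.

Concatenate $pJ$ independent pieces, where $J=\lceil c_0\rho L/\eta^2\rceil$ for a large constant $c_0$. We count the activations of each piece as if it were a schedule on its own, which can only overestimate them. By (C), we have the following bounds.

—The length is a sum of variables in $[0,1]$, and its mean is $J$. It is below $(1-\eta)J$ with probability at most $e^{-\eta^2J/2}$.

—The load of a link $e$ is a sum of variables in $[0,\rho x_e]$, and its mean is at most $(1+2\eta)Jx_e$. It exceeds $(1+\eta)(1+2\eta)Jx_e$ with probability at most $e^{-\eta^2J/(3\rho)}$.

—The activation count of a link is a sum of variables in $[0,B]$, and its mean is at most $pJ(1+B/p)\le2JB$. It exceeds $4JB$ with probability at most $e^{-2J/3}$.

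For large $c_0$, these $2m+1$ probabilities sum to less than $1/2$. The total activation count has mean at most $2nJB$, so it is at most $4nJB$ with probability at least $1/2$. Hence some outcome satisfies all the bounds.

Multiply its durations by $T/((1+\eta)(1+2\eta)J)$. The loads are now at most $T\mathbf x\le\mathbf c$, and the length is at least $(1-4\eta)T\ge(1-\varepsilon)T$. Finally, $JB=O(\sqrt m\,L^{11}/\varepsilon^6)$. ■

Everywhere sparsity allows us to take $m=O(n)$, however dense the network is.

THEOREM 6.2. *For every MLDA instance with $n$ nodes and every $0<\varepsilon<1$, there is a feasible integral schedule of length at least $(1-\varepsilon)T^*-n$ such that:*

*(a) it has fewer than $n$ steps, and uses at most $4|X|$ links inside every $X\subseteq V$;*

*(b) it activates each link $O(\sqrt n\,\log^{11}n/\varepsilon^6)$ times.*

*In particular, it makes $\tilde O(n^{3/2})$ parent changes.*

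PROOF. Apply Theorem 6.1 to the support of the capacities in (K), which has at most $4n$ links. The resulting schedule is feasible and has length at least $(1-\varepsilon)T^*$.

Keep its trees and their order, and choose new non-negative durations that maximize the length subject to the $n-1$ battery constraints. This linear program has an optimal basic solution with at most $n-1$ positive durations. Rounding them down loses fewer than $n$ rounds.

Delete the steps of duration zero. The number of activations of a link is the number of maximal runs of consecutive trees that contain it. Deleting steps cannot increase this number. ■

A sensor can run this schedule from the list of rounds at which its parent changes, together with the new parents. These lists take $\tilde O(\sqrt n)\cdot\log(2+T^*)$ bits per sensor on average.

## 7. MATCHING LOWER BOUNDS

### 7.1 A family of everywhere sparse networks

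Fix an integer $k$, a rational $0<q\le1$, and a set of *cells* $\Gamma\subseteq\{1,\dots,k\}^2$. The sensors are $s$, the *row sensors* $a_{i,l}$, the *column sensors* $c_{j,l}$, and the *relays* $p_{ij}$, for $1\le i,j,l\le k$. Thus $n=3k^2+2$. Every battery holds energy $\mathcal E$, an arbitrary positive multiple of $k^2$. Receiving is free.

Each sensor other than $s$ has a *return link* to $s$, of cost $1$. The other links are *forward links*:

—$s\to a_{i,1}$, of cost $1$;

—$a_{i,l}\to a_{i,l+1}$ and $c_{j,l}\to c_{j,l+1}$ for $l<k$, together with $a_{i,k}\to p_{ij}$ and $c_{j,k}\to b$, all of cost $k$;

—$p_{ij}\to c_{j,1}$ for $(i,j)\in\Gamma$, of cost $qk^2$.

The whole network has at most $3|X|$ links inside any node set $X$.

In every aggregation tree, the path from $s$ to $b$ traverses all of some row $i$, the relay $p_{ij}$, and all of column $j$, where $(i,j)\in\Gamma$. We call $(i,j)$ the cell of that round. Conversely, each cell of $\Gamma$ gives a tree in which all sensors off this path use their return links.

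Call $\Gamma$ *balanced* if every row and every column has between $qk/2$ and $2qk$ cells. In that case, use each of the trees just described for time $\mathcal E/(5|\Gamma|)$. A row or column is then on the path for at most a $4/k$ fraction of the time, and a relay for at most a $2/(qk^2)$ fraction. So this schedule is feasible. Since $s$ spends one unit in every round,

$$\mathcal E/5\le T^*\le\mathcal E. \tag{6}$$

The $2k$ sensors $a_{i,l}$ and $c_{j,l}$ form *position* $l$. Let $f_l(\theta)$ be the number of them that use a forward link in round $\theta$. In any feasible integral schedule,

$$\sum_\theta f_l(\theta)\le2\mathcal E,\qquad\text{and each cell occurs in at most }\mathcal E/(qk^2)\text{ rounds}. \tag{7}$$

### 7.2 Parent changes

THEOREM 7.1. *Fix $0<\alpha\le1$. Let $q=1$, let $\Gamma$ contain all cells, and let $k$ be sufficiently large. Every feasible integral schedule of length at least $\alpha T^*$ makes $\Omega(\alpha^2n^{3/2})$ parent changes.*

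PROOF. Let $\beta=\alpha/5$, $g=\lceil3/\beta\rceil$ and $R=g^2\mathcal E/k^2$. By (6), the schedule has at least $\beta\mathcal E$ rounds. For large $k$ we have $R\le\beta\mathcal E$, so the schedule contains at least $\beta\mathcal E/(2R)$ disjoint blocks of $R$ consecutive rounds.

By (7), a block uses at least $g^2$ distinct cells. The numbers of rows and of columns that it uses therefore sum to at least $2g$. So at least $2g$ sensors at position $l$ use a forward link at some time in the block. At most $\min_\theta f_l(\theta)$ of them do so throughout the block, where the minimum is over its rounds. Each of the others changes its parent within the block.

Bound the minimum by the average, and sum over the blocks. By (7), the number of changes at position $l$ is at least

$$2g\cdot\frac{\beta\mathcal E}{2R}-\frac{2\mathcal E}{R}\ge\frac{\mathcal E}R=\frac{k^2}{g^2}.$$

Summing over the $k$ positions gives $k^3/g^2=\Omega(\alpha^2n^{3/2})$. ■

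The same count shows that Theorem 6.1 is tight for denser graphs. Give the rows and columns length $h$, where $2\le h\le k$. Replace the relays by direct links $a_{i,h}\to c_{j,1}$ of capacity $1/k^2$. Give the other forward links capacity $1/k$, and the return links capacity $1$. These capacities are $1$-connected, $n=2kh+2$, and $m=\Theta(k^2)$.

Now (7) holds with $\mathcal E=q=1$ and with time in place of rounds. Hence a schedule within these capacities whose length is at least a positive constant makes $\Omega(k^2)$ changes at each position. This gives $\Omega(n\sqrt m)$ activations in total. Position $1$ has only $4k$ outgoing links, so one of them is activated $\Omega(\sqrt m)$ times.

### 7.3 Memory

A long timetable might still have a short description. To rule this out, let a *decoder* be any function that maps a sensor's identity, its binary memory string and a round number to a parent. The decoder may depend on $k$, $q$ and $\mathcal E$, but not on $\Gamma$. The memory strings are written before the first round and may depend arbitrarily on $\Gamma$.

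THEOREM 7.2. *Fix a rational $0<\alpha\le1$, and let $q=\alpha^2/400$. For all sufficiently large $k$ and every decoder, there is a balanced $\Gamma$ with the following property. Any memory strings on which the decoder runs a feasible schedule of at least $\alpha T^*$ rounds have total length $\Omega(\alpha^3n^{3/2})$.*

PROOF. Let $\beta=\alpha/5$, so that $q=\beta^2/16$. Let $R=\lceil\beta\mathcal E\rceil$ and $\sigma=\mathcal E/(qk^2)$. Put each cell in $\Gamma$ independently with probability $q$. By (C), $\Gamma$ is balanced with probability $1-o(1)$.

Fix a position $l$ and memory strings for its $2k$ sensors. These determine, independently of $\Gamma$, which of those sensors name a parent other than $s$ in each of the first $R$ rounds. Call a round *good* if at most $4/\beta$ of them do. Let $w_{ij}$ be the number of good rounds in which both $a_{i,l}$ and $c_{j,l}$ do. A good round contributes to at most $4/\beta^2$ pairs, so $\sum_{i,j}w_{ij}\le4R/\beta^2$.

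Suppose that these strings are part of an assignment that runs a feasible schedule for $R$ rounds on $\Gamma$. By (7), at least $R/2$ of the rounds are good, and each cell serves at most $\sigma$ of them. Hence

$$\sum_{(i,j)\in\Gamma}\min\{w_{ij},\sigma\}\ge R/2. \tag{8}$$

The left side is a sum of independent variables in $[0,\sigma]$, and its mean is at most $4qR/\beta^2=R/4$. By (C), inequality (8) holds with probability at most

$$e^{-R/(12\sigma)}\le e^{-\beta^3k^2/192}.$$

Let $\ell=\beta^3k^2/400$. There are at most $3^{\ell+2k+1}$ ways to choose $2k$ binary strings of total length at most $\ell$. Since $(\ln3)/400<1/192$, a union bound over these choices and the $k$ positions shows that, with probability $1-o(1)$, none of them satisfies (8).

Fix a balanced $\Gamma$ for which this is so. By (6), a schedule of at least $\alpha T^*$ rounds has at least $R$ rounds. Every position therefore needs more than $\ell$ bits, and the total exceeds $k\ell=\Omega(\alpha^3n^{3/2})$. ■

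## 8. CONCLUSIONS

Everywhere sparsity reduces the number of links to $O(n)$, but it does not by itself make a schedule small. For fixed $\varepsilon$ and networks with $T^*\ge2n/\varepsilon$, the worst-case number of parent changes needed for $(1-\varepsilon)T^*$ rounds is $\tilde\Theta(n^{3/2})$. If, in addition, $T^*$ is at most a fixed polynomial in $n$ of degree at least two, and parents are computed from local memory and the round number, then the worst-case memory is $\tilde\Theta(\sqrt n)$ bits per sensor on average. Simply listing the changes is thus a nearly optimal encoding.

Two questions remain open. Our upper bound uses the slack $\varepsilon$, and we do not know whether it holds for exactly optimal fractional schedules. Our lower bound uses general link costs, and sensors in the plane with distance-based costs may admit smaller timetables.
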